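# LATTICE HARDNESS OF GLOBAL OPTIMIZATION FOR MINIMAX CONCAVE PENALIZED GENERALIZED LINEAR MODELS WITH INDEPENDENT GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation with the minimax concave penalty (MCP) is strongly NP-hard, yet Hernandez, Lee, Tong and Liu obtained a fully polynomial-time randomized approximation scheme (FPRAS) for data drawn from a sparse generalized linear model. This paper shows that statistical modeling alone does not remove the hardness, even when the design has independent Gaussian entries, the noise is Gaussian and all signals are strong. Consider $s\le p^{1/2-\varepsilon}$ active variables among $p$, with fewer than $(2-\varepsilon)s\ln(p/s)/\ln(s\ln p)$ samples. Assuming the worst-case hardness of approximating shortest lattice vectors, we prove that no polynomial-time test can tell such data from data in which the response is independent of the design. This holds at every polynomial signal-to-noise ratio. When that ratio is large, the global MCP solution equals the oracle solution from about $2s$ samples onward, while no efficient algorithm does appreciably better than interpolation with $n$ arbitrary variables. Our bound is within a factor $O(\ln(s\ln p))$ of the sample size at which $\ell_1$ methods succeed. In particular, sparse linear regression with an isotropic Gaussian design has a statistical-computational gap under a worst-case assumption.

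**Keywords.** Fully polynomial-time randomized approximation schemes; Learning with errors; Minimax concave penalty; Statistical-computational gap.

## 1. Introduction

We study whether concave penalized estimation is tractable on typical data. Let $X$ be an $n\times p$ design with rows $x_i^\intercal$, and let the responses satisfy $\mathbb E[y_i\mid X]=\psi'(x_i^\intercal\beta^{true})$ for an $s$-sparse vector $\beta^{true}$. The penalized generalized linear model (GLM) is

$$\min_\beta\Big[\mathscr Q(\beta):=\mathscr L(\beta)+\sum_{j=1}^pP_\lambda(|\beta_j|)\Big],\qquad \mathscr L(\beta):=\frac1n\sum_{i=1}^n\big[\psi(x_i^\intercal\beta)-y_ix_i^\intercal\beta+\psi^*(y_i)\big].\tag{1.1}$$

Here $P_\lambda(t)=\int_0^t(\lambda-u/a)_+\,du$ is the MCP [22]. The convex conjugate $\psi^*$ only adds a constant, chosen so that a perfect fit has zero loss.

Global solutions of such problems have good statistical properties [23] and are strongly NP-hard to find [6]. Hernandez et al. [13] showed that the hardness can disappear when the data follow the model. Their argument has two parts. First, positive sparse eigenvalues and strong signals force every second-order stationary point in a certain sublevel set to be globally optimal. Second, under a restricted eigenvalue (RE) condition, the Lasso lands in that set.

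For a Gaussian design, the first part needs only $O(s)$ samples if the noise is small, whereas the second needs order $s\ln(p/s)$. Our question is whether a better initializer could deliver an FPRAS wherever the first part applies. This would give nonconvex methods an advantage over the Lasso in the order of the sample size.

Worst-case lower bounds such as [6, 7, 15, 24] do not decide the question, because their designs are built by the reduction. The lower bounds in [4, 14] use correlated Gaussian designs and assume that a spiked covariance problem is hard on average. For independent Gaussian entries, Bertsimas and Van Parys [2] observed a transition in the running time of exact solvers. Gamarnik and Zadik [9] found an overlap gap suggesting hardness below order $s\ln p$ samples, and Bandeira et al. [1] proved lower bounds for low-degree polynomials. These results concern particular families of algorithms.

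We give a negative answer for all polynomial-time algorithms, based on the learning with errors (LWE) assumption and hence on worst-case lattice problems [18, 20]. Define

$$n^*=n^*(p,s):=\frac{2s\ln(p/s)}{\ln(s\ln p)}.\tag{1.2}$$

Below $n^*$ samples, the response is computationally indistinguishable from one that is unrelated to the design. From this we determine, for small noise, the best approximation ratio for (1.1) that is achievable in polynomial time. It is essentially $n/s$, the ratio of a trivial method.

The closest earlier work is by Gupte, Vafa and Vaikuntanathan [12], who also derive hardness of sparse regression from lattices. They treat ill-conditioned designs in the identifiable regime, and essentially isotropic Gaussian designs in the unidentifiable regime, where many solutions exist. Our designs are isotropic Gaussian and our instances are identifiable at the same time. To our knowledge, this combination has not previously been derived from a worst-case assumption. Lattice hardness is also known for Gaussian measurements observed modulo one [3, 11] and for perceptron problems without a planted signal [21].

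Three ideas in the proof are borrowed. Replacing a random matrix by an indistinguishable one that loses information is the lossy-mode argument of [10, 16]. Passing between uniform residues and Gaussian variables relies on lattice smoothing [17], as in [11]. Our truncated second moment calculation is a lattice counterpart of the one by Reeves, Xu and Zadik [19]. The new point is that the randomness of the support can hide the entire real-valued response, so that no modular reduction is needed.

Section 2 states the model and the hardness assumption. Section 3 presents the results and the reduction, and Section 4 concludes. Proofs are in the appendix.

We write $\|\cdot\|_0$, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\max}$ for the number of nonzero entries and the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. For a set, $|\cdot|$ is its cardinality. The $N(0,tI)$ density in any dimension is $\phi_t$, and $d_{TV}$ is total variation distance. The support of $\beta^{true}$ is $\mathscr S$, and $\beta^{oracle}$ minimizes $\mathscr L$ among vectors supported on $\mathscr S$. Finally, $\bar P:=P_\lambda(a\lambda)=a\lambda^2/2$ is the largest value of the penalty.

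## 2. Setups, Preliminaries, and Assumptions

**2.1. Setups and assumptions.** Limits are taken as $p\to\infty$, and the other parameters are efficiently computable functions of $p$. The constants $\varepsilon\in(0,1/2)$, $c>0$, $R\ge1$, $a$, $b_l$ and $b_u$ are fixed.

(A1) The function $\psi$ satisfies $0<b_l\le\psi''\le b_u$ on $\mathbb R$, and $\psi,\psi'$ can be evaluated in polynomial time. The MCP parameter satisfies $0<a<1/(2b_u)$.

(A2) The entries of $X$ are independent $N(0,1)$. The noise $W\sim N(0,\sigma^2I_n)$ is independent of $X$, and $p^{-c}\le\sigma\le1$.

(A3) We have $\ln p=o(s)$, $s\le p^{1/2-\varepsilon}$ and $n\le p$. The vector $\beta^{true}$ places values $\theta_1,\dots,\theta_s$, with $1\le|\theta_i|\le R$, at uniformly random distinct positions, independently of $(X,W)$. The vector $\theta$ may have any efficiently samplable law, and algorithms are allowed to know it.

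Put $T:=\|\theta\|^2$. We compare two laws for the data $(X,Y)$:

$$\mathbb P_1:\ Y=\psi'(X\beta^{true})+W,\qquad\qquad \mathbb P_0:\ Y=\psi'(\sqrt T\,g)+W.$$

Here $\psi'$ acts entrywise, and $g\sim N(0,I_n)$ is independent of everything else.

**Remark 2.1.** The marginal laws of $X$ and of $Y$ are the same under $\mathbb P_0$ and $\mathbb P_1$. Assumption (A3) includes binary coefficients, as in [9, 19]. It also includes random signs with magnitudes uniform on $[1,2]$, as in the experiments of [13].

**Remark 2.2.** Algorithms may be randomized, and polynomial time means polynomial in $p$. Real numbers are supplied to polynomially many bits. As is customary, we ignore the exponentially small errors caused by sampling and arithmetic at that precision.

**2.2. Preliminaries on stationarity and LWE.** We use the notion of local solution from [13].

**Definition 2.1** (S$^3$ONC)**.** A point $\beta$ satisfies the significant subspace second-order necessary conditions if it is first-order stationary for $\mathscr Q$, and $\partial^2\mathscr Q(\beta)/\partial\beta_j^2\ge0$ for each $j$ such that $\beta_j\ne0$ and this derivative exists.

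**Definition 2.2** (LWE [20])**.** Let $B\in\mathbb Z_q^{n\times\ell}$ and $\xi\in\mathbb Z_q^\ell$ be uniform, and let $e\sim N(0,\alpha^2I_n)$, all independent. The LWE problem is to distinguish $(B,\ B\xi/q+e\bmod1)$ from $(B,u)$, where $u$ is independent and uniform on $(\mathbb R/\mathbb Z)^n$. The advantage of a test is the absolute difference of its two acceptance probabilities.

Our hardness assumption is the following.

(H) Let $\ell=\lceil s/\ln s\rceil$. Whenever $n$, $q$ and $1/\alpha$ are integers bounded by a polynomial in $p$ and $\alpha q\ge\ell$, every polynomial-time test for LWE has advantage $p^{-\omega(1)}$.

**Remark 2.3.** Assumption (H) follows from a worst-case assumption, by the following result of [20, 18]. Suppose that $\alpha q\ge2\sqrt\ell$ and that an LWE test has running time $t$ and advantage $\delta$. Then a quantum algorithm, with running time polynomial in $t,n,q,1/\delta$, approximates the length of the shortest nonzero vector of *every* $\ell$-dimensional lattice within a factor $\tilde O(\ell/\alpha)$.

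If $s\ge p^\gamma$ for a fixed $\gamma>0$, then (H) is the standard LWE assumption with polynomial modulus. If $\ln p=s^\gamma$ with $\gamma<1/2$, it is a subexponential form of that assumption, consistent with the known attacks.

## 3. Main Results

Our first theorem says that, below $n^*$ samples, efficient algorithms cannot detect any relation between $Y$ and $X$.

**Theorem 3.1.** *Suppose that (A1)–(A3) and (H) hold and that $n\le(1-\varepsilon)n^*$. Then every polynomial-time test $\mathcal A$ satisfies*

$$\mathbb P_1[\mathcal A(X,Y)=1]-\mathbb P_0[\mathcal A(X,Y)=1]\to0.$$

**Remark 3.1.** The bound $n^*$ does not depend on the exponent $c$ in (A2). Some lower bound on $\sigma$ is necessary, because lattice basis reduction recovers integer coefficients from very few samples when the noise is exponentially small [8].

The second theorem describes what this means for global optimization.

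**Theorem 3.2.** *Suppose that (A1)–(A3) hold, that $(1-\varepsilon)n\ge2s$, that $\lambda\le p^{-5/\varepsilon}$, and that $\sigma=o(\lambda)$. Under $\mathbb P_1$, each of the following holds with probability tending to one.*

(a) *The oracle solution is the unique global minimizer of (1.1), and $\min\mathscr Q=(s+o(1))\bar P$. It is also the only S$^3$ONC solution with $\mathscr Q(\beta)\le\mathscr Q(\beta^{true})+\bar P/2$.*

(b) *If (H) holds and $n\le(1-\varepsilon)n^*$, then the output $\hat\beta$ of any given polynomial-time algorithm satisfies*

$$\mathscr Q(\hat\beta)\ \ge\ (1-\varepsilon)\,n\bar P\ =\ (1-\varepsilon-o(1))\,\frac ns\,\min\mathscr Q.$$

(c) *If $n\ge C_0s\ln p$, where $C_0$ is an absolute constant, then the global minimizer can be computed to accuracy $\delta$ in time polynomial in $p$ and $\ln(1/\delta)$.*

**Remark 3.2.** Part (b) is the new statement. Part (a) is the geometric conclusion of [13, Theorem 3.1], which we verify directly for our instances, and part (c) follows from [5]. Together they show that the sublevel set of [13] can be free of spurious solutions and still be out of reach of every efficient algorithm. The RE condition used there for initialization therefore cannot be weakened to positive sparse eigenvalues, even for Gaussian designs.

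**Remark 3.3.** The ratio in (b) is sharp up to $\varepsilon$. Solving $X\beta=(\psi')^{-1}(Y)$ with the first $n$ columns gives zero loss, and hence $\mathscr Q(\beta)\le n\bar P$.

For $s=\lfloor p^\gamma\rfloor$ we have $n^*/s\to2(1-\gamma)/\gamma$, which is arbitrarily large for small $\gamma$. Standard LWE thus excludes every constant approximation ratio on Gaussian data. The additive gap is at least inverse polynomial, so an FPRAS is excluded under both the additive and the relative definition. For $\ln p=s^\gamma$, the excluded ratio grows like $s^\gamma/\ln s$.

The obstruction applies to all estimators, whether or not they are based on (1.1).

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $\psi(t)=t^2/2$. For every polynomial-time estimator $\hat\beta$ and every fixed $\zeta\in(0,1)$,*

$$\mathbb P_1\big[\|\hat\beta-\beta^{true}\|^2\le(1-\zeta)\|\beta^{true}\|^2\big]\to0.$$

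**Remark 3.4.** For binary coefficients, exhaustive search has vanishing relative error once $n$ exceeds $(2+\varepsilon)s\ln(p/s)/\ln(1+s/\sigma^2)$ [19]. If $s=\lfloor p^\gamma\rfloor$ and $\sigma=s^{-\kappa}$, this is about $n^*/(1+2\kappa)$. Corollary 3.1 therefore gives a statistical-computational gap for every $\kappa>0$. The very small noise of Theorem 3.2 is not needed for this conclusion.

Theorem 3.1 extends to correlated designs, at the cost of a constant factor in the sample size. This covers the covariance $\Sigma_{jk}=0.5^{|j-k|}$ used in [13].

**Corollary 3.2.** *Let the rows of $X$ instead be independent $N(0,\Sigma)$, where $\Sigma$ is an efficiently computable correlation matrix of bounded operator norm. Keep the other parts of (A1)–(A3) and (H), and put $p'=\lfloor p^{1/3}\rfloor$. If $s\le(p')^{1/2-\varepsilon}$ and $n\le(1-\varepsilon)n^*(p',s)$, then the conclusion of Theorem 3.1 holds.*

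We now describe the reduction. Let

$$\Delta:=(\ln p)^{-1/2},\qquad m:=\lfloor p/s\rfloor.$$

For $u\in\mathbb R/\mathbb Z$, let $\mathrm{Lift}_t(u)$ be a random point $x\in\Delta(u+\mathbb Z)$ chosen with probability proportional to $\phi_t(x)$. A vector is lifted independently in each coordinate.

---

**Reduction $\mathscr R_h$, $h\in\{0,1\}$:** generating regression data from points of the torus

---

**Input:** Points $u_{ij}\in(\mathbb R/\mathbb Z)^n$, for $1\le i\le s$ and $0\le j\le m$.

**Step 1:** Draw $\theta$, and set $z_{ij}=\mathrm{Lift}_{\theta_i^2}(u_{ij})$.

**Step 2:** Form $X$ from the columns $z_{ij}/\theta_i$ with $j\ge1$, together with $p-sm$ fresh standard Gaussian columns. Put the columns in uniformly random order.

**Step 3:** If $h=1$, draw $\pi$ uniformly from $\{1,\dots,m\}^s$. If $h=0$, set $\pi=(0,\dots,0)$. Let $\eta=\sum_{i=1}^sz_{i\pi_i}$.

**Step 4:** Draw $W$, and output $X$ and $Y=\psi'(\eta)+W$.

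---

**Remark 3.5.** Uniform inputs produce $\mathbb P_h$, up to a vanishing error. LWE inputs place every $z_{ij}$ close to one hidden lattice, and hence do the same for $\eta$. Only about $(s\ln p)^{n/2}$ lattice points are plausible values of $\eta$, while there are about $(p/s)^s$ choices of $\pi$. Equating the two counts gives (1.2). Below that sample size, there are enough supports to make $\eta$ nearly independent of $X$, given the lattice.

## 4. Conclusions

Under worst-case lattice hardness, the MCP-penalized GLM can be intractable on independent Gaussian data, even when its global solution is unique and equals the oracle solution. For small noise and $n$ between about $2s$ and $n^*$, interpolation is essentially the best efficient optimizer. From order $s\ln p$ samples onward, exact optimization is easy.

We have not closed the factor of order $\ln(s\ln p)$ between these two regimes, and in particular we have not reached the threshold suggested by [1, 9]. The factor arises because the hidden lattice must be finer than the scale of a single coefficient. When $s$ is a power of $\ln p$ greater than two, the factor is $O(\ln\ln p)$. Removing it appears to require a different construction.

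## Appendix A. Appendix

Section A.1 derives the main results from the lemmas in Sections A.2 and A.3. Throughout, $p$ is sufficiently large.

### A.1. Proof of main results.

*Proof of Theorem 3.1.* A test may discard rows, so we may assume $n=\lfloor(1-\varepsilon)n^*\rfloor$. Set

$$\alpha=p^{-\lceil c\rceil-3},\qquad q=\ell/\alpha,\qquad M=s(m+1)\le2p.$$

These parameters are admissible in (H), and $\ell\ln q=o(s\ln p)$.

Let $U^{unif}$ be an array of $M$ independent uniform points of $(\mathbb R/\mathbb Z)^n$. Let $U^{lwe}$ be the array

$$u_{ij}=B\xi_{ij}/q+e_{ij}\bmod1,$$

with one common matrix $B$ and independent pairs $(\xi_{ij},e_{ij})$ distributed as in Definition 2.2. We make three comparisons.

*Step 1: uniform inputs.* By Lemma A.2(a), the lift of $U^{unif}$ is within total variation $nMp^{-9}=o(1)$ of an array of independent vectors $z_{ij}\sim N(0,\theta_i^2I_n)$. For that array, $X$ has independent standard Gaussian entries.

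If $h=1$, then $\eta=\sum_i\theta_i(z_{i\pi_i}/\theta_i)=X\beta^{true}$. The random ordering makes the positions of the $\theta_i$ uniform and independent of $X$. If $h=0$, then $\eta\sim N(0,TI_n)$ is independent of $X$. Hence

$$d_{TV}\big(\mathscr R_h(U^{unif}),\mathbb P_h\big)=o(1),\qquad h=0,1.$$

*Step 2: changing the inputs.* Fix $h$, and suppose that $\mathcal A$ has advantage $\delta$ between $\mathscr R_h(U^{unif})$ and $\mathscr R_h(U^{lwe})$. Given an LWE challenge $(B,u)$, choose $k\in\{1,\dots,M\}$ uniformly. Generate the first $k-1$ points of an array as LWE samples with matrix $B$, use $u$ as the $k$-th point, and draw the remaining points uniformly. Then run $\mathscr R_h$ followed by $\mathcal A$.

The differences of acceptance probabilities telescope over $k$, so this polynomial-time test has advantage $\delta/M$. Assumption (H) gives $\delta=o(1)$.

*Step 3: LWE inputs.* Condition on $B$ and $\theta$, and define

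$$\Lambda:=\Delta\big(\mathbb Z^n+B\mathbb Z^\ell/q\big).$$

This lattice contains $\Delta\mathbb Z^n$ with index at most $q^\ell$. The map $\xi\mapsto\Delta B\xi/q$ is a surjective homomorphism from $\mathbb Z_q^\ell$ to $\Lambda/\Delta\mathbb Z^n$. It therefore sends a uniform $\xi$ to a uniform coset.

Apply Lemma A.2(b) in each coordinate. At a total variation cost of at most $nM(p^{-9}+\alpha)=o(1)$, we may assume that

$$z_{ij}=v_{ij}+\Delta e_{ij},\qquad v_{ij}=\mathrm{Lift}_{\theta_i^2}(B\xi_{ij}/q)\in\Lambda,$$

where all the $v_{ij}$ and $e_{ij}$ are independent. The $v_{ij}$ have the laws $\mu_i$ of Lemma A.3.

Next, replace $\eta$ by $\eta^0:=\sum_iv_{i\pi_i}$ in the last step of the reduction. Conditionally on everything except $W$, this shifts the mean of $Y$ by at most $b_u\|\eta-\eta^0\|$ in Euclidean norm. The total variation cost is therefore at most

$$\frac{b_u}{2\sigma}\,\mathbb E\Big\|\Delta\sum_ie_{i\pi_i}\Big\|\le\frac{b_u\alpha\sqrt{ns}}{2\sigma}=o(1).$$

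After these replacements, $X$ is a function of $V=(v_{ij})_{j\ge1}$ and of randomness independent of $(V,\eta^0)$. Given $V$, the law of $\eta^0$ is $\nu_V$ when $h=1$ and $\mu$ when $h=0$, in the notation of Lemma A.3. That lemma holds uniformly in $B$ and $\theta$, so

$$d_{TV}\big(\mathscr R_1(U^{lwe}),\mathscr R_0(U^{lwe})\big)\le\mathbb E\,d_{TV}(\nu_V,\mu)+o(1)=o(1).$$

The triangle inequality combines the three steps. □

*Proof of Theorem 3.2.* Let $\hat\eta=(\psi')^{-1}(Y)$, which is well defined by (A1). As a function of $x_i^\intercal\beta$, the $i$-th summand of $\mathscr L$ attains its minimum value zero at $\hat\eta_i$. Hence

$$\frac{b_l}{2n}\|X\beta-\hat\eta\|^2\le\mathscr L(\beta)\le\frac{b_u}{2n}\|X\beta-\hat\eta\|^2.\tag{A.1}$$

Write $\eta=X\beta^{true}$ under $\mathbb P_1$ and $\eta=\sqrt Tg$ under $\mathbb P_0$. Since $\ln p=o(n)$, chi-squared tail bounds show that, with probability tending to one, the columns $X_j$ and the noise satisfy

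$$\max_j\|X_j\|^2\le2n,\qquad\|\hat\eta-\eta\|\le\|W\|/b_l\le\sqrt{2n}\,\sigma/b_l.\tag{A.2}$$

We work on this event and on the event of Lemma A.4, with $d$ and $r$ as defined there. The assumptions on $\lambda$ and $\sigma$ imply

$$n\lambda+\sigma=o(\sqrt r),\qquad n\bar P=o(r).\tag{A.3}$$

(a) By (A.1) and (A.2), $\mathscr L(\beta^{true})=O(\sigma^2)=o(\bar P)$. Since $a\lambda\le1$,

$$\mathscr Q(\beta^{oracle})\le\mathscr L(\beta^{oracle})+s\bar P\le\mathscr Q(\beta^{true})=(s+o(1))\bar P.$$

Call $\beta$ *saturated* if no $|\beta_j|$ lies in $(0,a\lambda)$. The penalty of a saturated point equals $\bar P\|\beta\|_0$.

We claim that a saturated $\beta$ with $\mathscr Q(\beta)<(s+1)\bar P$ has support exactly $\mathscr S$. It has at most $s$ nonzero entries. Suppose that it omits an index of $\mathscr S$. Then $\beta-\beta^{true}$ has at most $2s\le d$ nonzero entries, one of which has magnitude at least one. Lemma A.4 and (A.1)–(A.3) give

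$$\mathscr L(\beta)\ge\frac{b_l}2\big(\sqrt r-\sqrt2\,\sigma/b_l\big)^2>n\bar P\ge(s+1)\bar P.$$

This contradiction proves the claim.

When $0<|\beta_j|<a\lambda$, we have $\partial^2\mathscr Q/\partial\beta_j^2\le2b_u-1/a<0$. Every S$^3$ONC solution is therefore saturated. If it lies in the stated sublevel set, its support is $\mathscr S$. Stationarity then says that $\nabla\mathscr L$ vanishes on $\mathscr S$. The loss is strictly convex on vectors supported on $\mathscr S$, so the point is $\beta^{oracle}$.

Now let $\beta$ be any point with $\mathscr Q(\beta)\le\mathscr Q(\beta^{oracle})$. By strict coordinatewise concavity, we can move each coordinate with $0<|\beta_j|<a\lambda$, in turn, to $0$ or $\pm a\lambda$ while strictly decreasing $\mathscr Q$. The resulting saturated point $\beta'$ has support $\mathscr S$ by the claim, so

$$\mathscr Q(\beta)\ge\mathscr Q(\beta')=\mathscr L(\beta')+s\bar P\ge\mathscr L(\beta^{oracle})+s\bar P\ge\mathscr Q(\beta^{oracle}).$$

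Equality must hold throughout. This forces $\beta=\beta'=\beta^{oracle}$ and gives the stated optimal value. As a global minimizer, $\beta^{oracle}$ satisfies the S$^3$ONC.

(b) We first show that, under $\mathbb P_0$ and on the events above,

$$\inf_\beta\mathscr Q(\beta)\ge(1-\varepsilon/2)n\bar P.\tag{A.4}$$

Suppose that $\beta$ violates this bound. Write $\beta=\beta'+\beta''$, where $\beta'$ keeps the entries of magnitude at least $a\lambda$. Then $\|\beta'\|_0\le d-1$. Since $P_\lambda(t)\ge\lambda t/2$ on $[0,a\lambda]$, we also have $|\beta''|\le2n\bar P/\lambda=na\lambda$.

Apply Lemma A.4 to the matrix $[X\ \ g]$ and the vector $(\beta',-\sqrt T)$. Together with (A.2) and (A.3), it gives

$$\frac{\|X\beta-\hat\eta\|}{\sqrt n}\ge\sqrt{rT}-\sqrt2\,na\lambda-\frac{\sqrt2\,\sigma}{b_l}\ge\frac{\sqrt r}2.$$

Thus $\mathscr L(\beta)\ge b_lr/8>n\bar P$, a contradiction. This proves (A.4).

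Given a polynomial-time optimizer, compute $\mathscr Q(\hat\beta)$ to accuracy $\varepsilon n\bar P/8$, and accept if the result is below $(1-3\varepsilon/4)n\bar P$. By (A.4), this test accepts with probability $o(1)$ under $\mathbb P_0$. By Theorem 3.1, the same is true under $\mathbb P_1$. The test accepts whenever $\mathscr Q(\hat\beta)<(1-\varepsilon)n\bar P$, which proves (b).

(c) We use the stable recovery theorem of [5]. For $n\ge C_0s\ln p$, it gives the following with probability tending to one. If $\|X\beta^{true}-\hat\eta\|\le\varrho$, then any minimizer of $|\beta|$ subject to $\|X\beta-\hat\eta\|\le\varrho$ is within $O(\varrho/\sqrt n)$ of $\beta^{true}$.

With $\varrho=\sqrt{2n}\,\sigma/b_l$, this error is $o(1)$. Keeping the entries of magnitude above $1/2$ therefore identifies $\mathscr S$. By (a), minimizing the smooth, strongly convex restriction of $\mathscr L$ to $\mathscr S$ gives the global solution. □

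*Proof of Corollary 3.1.* Take $\lfloor(1-\varepsilon/2)n^*\rfloor$ rows. Compute $\hat\beta$ from the first $n$, and let $F$ be its mean squared residual on the remaining $k$ rows. Note that $k\to\infty$.

Condition on the first $n$ rows and on the coefficients. Under $\mathbb P_1$, $F$ is distributed as $(\|\hat\beta-\beta^{true}\|^2+\sigma^2)\chi_k^2/k$. Under $\mathbb P_0$, it is distributed as $(T+\|\hat\beta\|^2+\sigma^2)\chi_k^2/k$.

Accept when $F\le(1-\zeta/2)T$. This has probability $o(1)$ under $\mathbb P_0$. Since $\sigma^2=o(T)$, its probability under $\mathbb P_1$ is at least the probability in the corollary minus $o(1)$. Theorem 3.1, with $\varepsilon/2$ in place of $\varepsilon$, completes the proof. □

*Proof of Corollary 3.2.* Start from isotropic data with $p'$ columns. Place these columns at uniformly random distinct positions, forming a set $\mathcal I\subset\{1,\dots,p\}$. Generate the other columns from their conditional Gaussian law under $\Sigma$.

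If the rows of the original design had law $N(0,\Sigma_{\mathcal I\mathcal I})$, this procedure would produce exactly the two correlated models. Put $A=\Sigma_{\mathcal I\mathcal I}-I$. Its diagonal is zero, so

$$\mathbb E\|A\|_F^2\le(p'/p)^2\|\Sigma\|_F^2\le(p'/p)^2\,p\,\|\Sigma\|_{op}=O(p^{-1/3}).$$

We have $n=O(p^{1/6}\ln p)$, and hence $n\|A\|_F^2\to0$ in probability.

When $\|A\|_F\le1/2$, the Kullback–Leibler divergence of $n$ samples of $N(0,I+A)$ from $n$ samples of $N(0,I)$ is at most $n\|A\|_F^2/2$. By Pinsker's inequality, the procedure maps each isotropic model to within $o(1)$ of the corresponding correlated model. Apply Theorem 3.1 with $p'$ columns, noting that $p$ and $p'$ are polynomially related. □

### A.2. Central lemmas and their proofs.

For $x\in\mathbb R$, define $Z_t(x):=\Delta\sum_{k\in\mathbb Z}\phi_t(x+\Delta k)$. Put $\omega:=(1-p^{-9})^{-n}$. Since $n,s\le p$, we have $\omega^{10s}=1+o(1)$.

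**Lemma A.1.** *Let $t\ge1/2$. Then $|Z_t(x)-1|\le p^{-9}$ for all $x\in\mathbb R$. Moreover, if $\Lambda\supseteq\Delta\mathbb Z^n$ is a lattice of determinant $D$, then*

$$\omega^{-1}\le D\sum_{v\in\Lambda}\phi_t(v-x)\le\omega\qquad\text{for all }x\in\mathbb R^n.\tag{A.5}$$

*Proof.* Poisson summation gives

$$Z_t(x)=1+2\sum_{k\ge1}e^{-2\pi^2tk^2/\Delta^2}\cos(2\pi kx/\Delta).$$

Each exponential is at most $p^{-\pi^2k^2}$, and $\pi^2>9$. This proves the first claim.

The lattice $\Lambda$ is a union of $\Delta^n/D$ cosets of $\Delta\mathbb Z^n$. The middle term of (A.5) is the average, over these cosets, of a product of $n$ values of $Z_t$. □

**Lemma A.2.** *Let $t\ge1$.*

(a) *If $u$ is uniform on $\mathbb R/\mathbb Z$, then $d_{TV}(\mathrm{Lift}_t(u),N(0,t))\le p^{-9}$.*

(b) *For fixed $u\in\mathbb R/\mathbb Z$ and $e\in\mathbb R$, we have $d_{TV}(\mathrm{Lift}_t(u+e),\ \mathrm{Lift}_t(u)+\Delta e)\le p^{-9}+|e|$.*

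*Proof.* The lift gives a point $x\in\Delta(u+\mathbb Z)$ probability $\Delta\phi_t(x)/Z_t(x)$. For uniform $u$, its density is therefore $\phi_t/Z_t$, and (a) follows from Lemma A.1.

For (b), dropping the denominator $Z_t$ changes each of the two probability vectors by at most $p^{-9}$ in $\ell_1$ norm. The remaining $\ell_1$ difference is

$$\Delta\sum_{v\in\Delta(u+\mathbb Z)}|\phi_t(v+\Delta e)-\phi_t(v)|\le\Delta|e|\,\sup_x\ \Delta\sum_{k\in\mathbb Z}|\phi_t'(x+\Delta k)|.$$

Comparing the last sum with an integral bounds the supremum by $\int|\phi_t'|+\Delta\int|\phi_t''|\le2$. Total variation is half the $\ell_1$ distance, and $\Delta\le1$, so (b) follows. □

The next lemma is the main step. It shows that a random sparse sum of known lattice vectors is distributed almost like a sum of fresh ones.

**Lemma A.3.** *Assume (A3) and $n=\lfloor(1-\varepsilon)n^*\rfloor$. Let the lattice $\Lambda$ contain $\Delta\mathbb Z^n$ with index at most $q^\ell$, where $\ell\ln q=o(s\ln p)$. Let $\mu_i$ be the law of $\mathrm{Lift}_{\theta_i^2}(u)$ when $\Delta u$ is uniform in $\Lambda/\Delta\mathbb Z^n$, and put $\mu=\mu_1*\dots*\mu_s$. For an array $V$ of independent vectors $v_{ij}\sim\mu_i$, with $1\le i\le s$ and $1\le j\le m$, define*

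$$\nu_V(y):=m^{-s}\,\Big|\Big\{\pi\in\{1,\dots,m\}^s:\ \sum_iv_{i\pi_i}=y\Big\}\Big|,\qquad y\in\Lambda.$$

*Then $\mathbb E\,d_{TV}(\nu_V,\mu)=o(1)$, uniformly in $\Lambda$ and $\theta$.*

*Proof.* Let $D\ge\Delta^nq^{-\ell}$ be the determinant of $\Lambda$, and let $L=\ln(p/s)$. We will use

$$L\ge\tfrac12\ln p,\qquad\ln m=L-o(1),\qquad n\to\infty,\qquad n=o(sL).$$

For $J\subseteq\{1,\dots,s\}$, let $t_J=\sum_{i\in J}\theta_i^2$. Let $\mu_J$ be the convolution of the $\mu_i$ with $i\in J$, where $\mu_\emptyset$ is the point mass at zero.

*Step 1: pointwise estimates.* The definition of the lift gives $\mu_i(v)=D\phi_{\theta_i^2}(v)/\prod_kZ_{\theta_i^2}(v_k)$ for $v\in\Lambda$. By Lemma A.1, this is within a factor $\omega$ of $D\phi_{\theta_i^2}(v)$.

For $t,t'\ge1$, completing the square gives

$$\phi_t(u)\phi_{t'}(y-u)=\phi_{t+t'}(y)\,\phi_\tau(u-\rho y),\qquad\rho=\frac t{t+t'},\quad\tau=\frac{tt'}{t+t'}\ge\frac12.\tag{A.6}$$

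Sum over $u\in\Lambda$ and use (A.5). Induction on $|J|$ then yields

$$\omega^{-2|J|}\le\frac{\mu_J(y)}{D\phi_{t_J}(y)}\le\omega^{2|J|}\qquad(y\in\Lambda,\ J\ne\emptyset).\tag{A.7}$$

*Step 2: truncation.* Let $\mathcal B=\{y\in\Lambda:\|y\|^2\le4nT\}$. Outside $\mathcal B$,

$$\phi_T(y)=2^{n/2}e^{-\|y\|^2/(4T)}\phi_{2T}(y)\le(\sqrt2/e)^n\phi_{2T}(y).$$

By (A.5) and (A.7), $\mu(\Lambda\setminus\mathcal B)=o(1)$.

On $\mathcal B$, we have $\mu(y)\ge\frac12D(2\pi T)^{-n/2}e^{-2n}$. Since $\mu$ has total mass one and $T\le R^2s$, it follows that

$$\ln|\mathcal B|\le\frac n2\ln(s\ln p)+O(n)+\ell\ln q\le(1-\varepsilon+o(1))\,sL.\tag{A.8}$$

*Step 3: the second moment.* We have $\mathbb E\nu_V(y)=\mu(y)$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\,d_{TV}(\nu_V,\mu)\le\mu(\Lambda\setminus\mathcal B)+\frac12\Big(\sum_{y\in\mathcal B}\frac{\mathrm{Var}\,\nu_V(y)}{\mu(y)}\Big)^{1/2}.\tag{A.9}$$

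Expand the variance as an average of covariances over pairs $(\pi,\pi')$. The fraction of pairs that agree exactly on the index set $J$ is at most $m^{-|J|}$. If $J$ is empty, the two sums are independent and the covariance vanishes. Otherwise, the covariance is at most the probability that both sums equal $y$, which is $\sum_{u\in\Lambda}\mu_J(u)\mu_{J^c}(y-u)^2$. Hence

$$\sum_{y\in\mathcal B}\frac{\mathrm{Var}\,\nu_V(y)}{\mu(y)}\le\sum_{J\ne\emptyset}m^{-|J|}K_J,\qquad K_J:=\sum_{y\in\mathcal B}\sum_{u\in\Lambda}\frac{\mu_J(u)\mu_{J^c}(y-u)^2}{\mu(y)}.\tag{A.10}$$

*Step 4: large overlaps.* Since $\mu_{J^c}\le1$ and $\mu_J*\mu_{J^c}=\mu$, we always have $K_J\le|\mathcal B|$. By (A.8), the sets with $|J|>(1-\varepsilon/2)s$ contribute at most

$$2^sm^{-(1-\varepsilon/2)s}|\mathcal B|\le\exp\big(-(\varepsilon/2-o(1))sL\big)=o(1).$$

*Step 5: small overlaps.* Suppose that $1\le|J|\le(1-\varepsilon/2)s$. Apply (A.6) with $t=t_J$ and $t'=t_{J^c}$, both of which are at least one. Use (A.7), extend the sum over $y$ to all of $\Lambda$, and substitute $v=y-u$. This gives

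$$K_J\le\omega^{8s}D^2\sum_{v\in\Lambda}\phi_{t'}(v)\sum_{u\in\Lambda}\phi_\tau\big((1-\rho)u-\rho v\big).$$

The inner density can be rewritten as

$$\phi_\tau\big((1-\rho)u-\rho v\big)=(1-\rho)^{-n}\,\phi_{\tau/(1-\rho)^2}\Big(u-\frac{\rho}{1-\rho}v\Big).$$

Its variance parameter is at least $1/2$, so two applications of (A.5) give $K_J\le2(1-\rho)^{-n}$.

Now $(1-\rho)^{-1}=1+t/t'\le1+2R^2|J|/(\varepsilon s)$, and $n/s=o(\ln p)$. Therefore

$$K_J\le2\exp\Big(\frac{2R^2n|J|}{\varepsilon s}\Big)\le2p^{\varepsilon|J|}.$$

There are at most $s^j$ sets of size $j$, and $s/m\le2p^{-2\varepsilon}$ by (A3). These sets thus contribute at most

$$2\sum_{j\ge1}(2p^{-\varepsilon})^j=o(1).$$

Steps 4 and 5 show that the sum in (A.10) tends to zero. The lemma now follows from (A.9). □

### A.3. Additional lemmas.

**Lemma A.4.** *Let $G$ be an $n\times(p+1)$ matrix of independent standard Gaussian entries, with $2/\varepsilon\le n\le p$. Put $d=\lfloor(1-\varepsilon/2)n\rfloor+1$ and $r=(\varepsilon/2)p^{-6/\varepsilon}$. With probability tending to one,*

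$$\frac1n\|Gv\|^2\ge r\|v\|_{\max}^2\qquad\text{whenever }\|v\|_0\le d.$$

*The same bound then holds for every column submatrix of $G$.*

*Proof.* The squared distance from one column to the span of $d-1$ other columns has law $\chi_k^2$, where $k=n-d+1\ge\varepsilon n/2$. For $x=p^{-6/\varepsilon}$, the Chernoff bound gives

$$\mathbb P[\chi_k^2\le kx]\le(ex)^{k/2}\le e^{n/2}p^{-3n/2}.$$

There are at most $(p+1)^n$ choices of the column and the other $d-1$ columns. By a union bound, with probability tending to one, all these squared distances are at least $kx\ge nr$.

On this event, let $j$ index an entry of $v$ of largest magnitude. Then $\|Gv\|$ is at least $|v_j|$ times the distance from $G_j$ to the span of the other columns in the support of $v$. This proves the claim. □
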